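# The Subgradient Cost of a Finite Substitute for the Metric Projection, with an Application to Multivalued Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for multivalued variational inequalities restore feasibility in $C=\{g\le0\}$ by a finite reflection procedure, and then compute an exact projection onto $C$ in the next step. We ask what it costs to replace that projection as well. For $0<\eta\le1/2$, call $p\in C$ an $\eta$-projection of $x$ if $\langle x-p,y-p\rangle\le\eta\|x-p\|^2$ for all $y\in C$. For convex $g$ with Slater condition number $\kappa$, we find one with at most $23\kappa^2/\eta$ evaluations of $g$ and a subgradient. The procedure stores one affine function and needs no problem constants. For Lipschitz $g$ on $\mathbb R^N$ with known constants, $N\ge2$ and $\kappa\ge3$, the optimal number of evaluations has order $N\log(1+\kappa^2/(\eta N))$, even for randomized methods. We also find the optimal order in high dimension for a separation oracle with a known interior point. Finally, we obtain a convergent inertial method, with no metric projection onto $C$, for continuous locally bounded mappings with a Minty solution.

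**Keywords** Inexact projections · Quasi projectors · Oracle complexity · Inertial methods · Multivalued variational inequalities

## 1 Introduction

Let $g:\mathbb R^N\to\mathbb R$ be convex, let $C=\{y:g(y)\le0\}$, and let $F:C\rightrightarrows\mathbb R^N$ have nonempty values. The Multivalued Variational Inequality Problem (MVIP) asks for $x^*\in C$ and $u\in F(x^*)$ with
$$\langle u,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1}$$
A subgradient of $g$ is often far easier to compute than the metric projection $P_C$. Algorithm 4.1 of Izuchukwu and Shehu (2021), like a method of He et al. (2019), therefore returns its iterates to $C$ by the following version of the reflection method of Motzkin and Schoenberg (1954).

**Procedure A** (Konnov 1998). While $g(x)>0$, pick $w\in\partial g(x)$ and replace $x$ by $x-2g(x)w/\|w\|^2$.

Under Slater's condition this stops, and the output $p\in C$ is related to the input $x$ by
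$$\|p-y\|\le\|x-y\|\quad\forall y\in C.\tag{2}$$
However, the next step of the same algorithm computes $P_C(x_n-\rho_nu_n)$ exactly, and Procedure A cannot take over that step (Example 6.3). So we ask: *how closely can a finite subgradient procedure imitate $P_C$, and at what cost?*

We call $p$ an **$\eta$-projection** of $x$ if
$$p\in C\quad\text{and}\quad\langle x-p,y-p\rangle\le\eta\|x-p\|^2\quad\forall y\in C.\tag{3}$$
For $\eta=1/2$ this is (2), and for $\eta=0$ it characterizes $P_Cx$. Accuracy in norm does not imply (3). For example, if $C$ is a half-space, all $\eta$-projections of $x$ lie on the normal line through $x$. Thus a rate for minimizing $\|y-x\|^2$ over $C$ does not by itself answer the question.

Three lines of earlier work are close.

- Condition (3) is a case of the feasible inexact projections of Aguiar et al. (2022); see Díaz Millán et al. (2024) for variational inequalities. Those are computed by conditional gradient steps, which require linear minimization over $C$.
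- Overrelaxed subgradient methods reach $C$ in finitely many steps (Polyak 2001; Bauschke et al. 2015; Kolobov et al. 2022; Bauschke and Tung 2026), but their output need not satisfy (2). Bauschke et al. (2015) call retractions satisfying (2) quasi projectors.
- Garber and Kretzu (2022) use a separation oracle to obtain (2) for $y$ in a shrunken copy of $C$. Their bound grows without limit as the shrinkage vanishes.

We know of no earlier dimension-free bound on the number of subgradients needed for (3), even when $\eta=1/2$. Our results, for $0<\eta\le1/2$, are as follows. The number $\kappa$ is defined in (5).

1. Under Slater's condition, a modification of Procedure A finds an $\eta$-projection in at most $23\kappa^2/\eta$ calls (Theorem 4.2). Apart from $\kappa$, the bound does not involve the dimension, the size of $C$ or the distance from $x$ to $C$.
2. For Lipschitz $g$ with known constants, $N\ge2$ and $\kappa\ge3$, the optimal number of calls has order $N\log(1+\kappa^2/(\eta N))$ (Corollary 5.4).
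3. Given an interior point of $C$, a separation oracle suffices (Theorem 4.3). Its cost has an additional doubly logarithmic term, and both terms are optimal in high dimension (Theorem 5.3).
4. The procedure can replace every projection onto $C$ in a variant of the inertial method of Izuchukwu and Shehu. Convergence holds under their conditions on the inertia, for continuous locally bounded $F$ with a Minty solution (Theorem 6.2).

Section 2 collects the tools and Section 3 states the methods. Sections 4 and 5 prove the complexity bounds. Section 6 treats the MVIP, and Section 7 concludes.

## 2 Preliminaries

Throughout, $0<\eta\le1/2$, $[t]_+=\max\{t,0\}$, and $d=\operatorname{dist}(x,C)$ for the input $x$. For a nonempty closed convex set $K$ and $y\in K$ we use
$$\langle x-P_Kx,y-P_Kx\rangle\le0,\qquad\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2.\tag{4}$$

A *first-order call* at $q$ returns $g(q)$ and some $w\in\partial g(q)$. A *separation call* either reports that $q\in C$ or returns only a unit vector $w$ with $\langle w,y-q\rangle\le0$ on $C$. In both cases the oracle chooses $w$.

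**Lemma 2.1** *An $\eta$-projection $p$ of $x$ satisfies (2), $\|x-p\|\le d/(1-\eta)$ and $\|p-P_Cx\|\le2\sqrt\eta\,d$.*

*Proof* Inequality (3) can be written in either of the forms
$$\|p-y\|^2\le\|x-y\|^2-(1-2\eta)\|x-p\|^2,\qquad(1-\eta)\|p-x\|^2\le\langle p-x,y-x\rangle.$$
The first gives (2). The second, with $y=P_Cx$, gives $\|x-p\|\le d/(1-\eta)\le2d$. Adding (3) with $y=P_Cx$ to the first inequality of (4) with $y=p$ gives $\|p-P_Cx\|^2\le\eta\|x-p\|^2$. □

Let $M>0$; it will be a bound on the subgradients. The number $\kappa\ge1$ is an upper bound on the Slater condition number, meaning that some point $\bar z$ satisfies
$$g(\bar z)<0,\qquad ML\le\kappa|g(\bar z)|,\qquad\text{where }L:=\|x-\bar z\|.\tag{5}$$
The next lemma is a form of the error bound of Robinson (1975).

**Lemma 2.2** *If (5) holds and $g(q)>0$, then $g(q)\ge\frac M\kappa(d-\|q-x\|)$.*

*Proof* For $\tau=g(q)/(g(q)+|g(\bar z)|)$, the point $(1-\tau)q+\tau\bar z$ lies in $C$. Hence $d\le\|q-x\|+\tau L\le\|q-x\|+\kappa g(q)/M$. □

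The last two lemmas are needed only in Section 5.

**Lemma 2.3** (Lovász and Vempala 2007) *For a log-concave probability density on $\mathbb R^N$, every closed half-space containing the barycentre has probability at least $1/e$.*

**Lemma 2.4** (Šidák 1967) *If $(\xi_1,\dots,\xi_T)$ is a centred Gaussian vector and $r>0$, then $\Pr(\max_i|\xi_i|\le r)\ge\prod_i\Pr(|\xi_i|\le r)$.*

## 3 Proposed Methods

**Assumption 3.1** Condition (5) holds, and all subgradients of $g$ on the closed ball $B(x,2d)$ have norm at most $M$.

Such $M$ and $\kappa$ exist whenever $g$ has a Slater point. The procedure below does not use $M$, $\kappa$ or $\bar z$. For $q\notin C$, write $\ell_q(y)=g(q)+\langle w,y-q\rangle$ for the linearization obtained from a first-order call.

**Procedure B**

**Input:** $x\in\mathbb R^N$ and $\eta\in(0,1/2]$. **Output:** a point $R_\eta(x)$.

**Step 1.** If $x\in C$, return $x$. Otherwise set $h_1=\ell_x$ and $n=1$.

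**Step 2.** Compute
$$q_n=x-\frac{h_n(x)}{(1-\eta)\|\nabla h_n\|^2}\nabla h_n.$$
If $q_n\in C$, return $q_n$.

**Step 3.** Among the functions $h=(1-\tau)h_n+\tau\ell_{q_n}$ with $0\le\tau\le1$ and $h(x)>0$, let $h_{n+1}$ maximize
$$\Phi(h)=(1-\eta)\log h(x)-\log\|\nabla h\|.$$
Increase $n$ by one and go to Step 2.

*Remark 3.2* For $\eta=1/2$, Procedure B reflects the original input in an average of the linearizations, whereas Procedure A reflects the latest point in the latest linearization. The stationarity condition in Step 3 is an equation of degree at most two in $\tau$.

Formally, $\eta=0$ gives the method of Haugazeau (1968), and $\eta=1$ in Step 3 gives the minimum-norm update of Gilbert (1966). Interpolating between these two objectives is the new ingredient.

The analysis uses only the following properties of $\ell_q$. Fix $x\notin C$. An affine function $h$ is **admissible** if
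$$h\le0\text{ on }C,\qquad\|\nabla h\|\le M,\qquad h(\bar z)\le-ML/\kappa.$$
Convex combinations of admissible functions are admissible. A **cut at $q$** is an admissible $\ell$ with
$$\ell(q)\ge\frac M\kappa\big[(1-\eta)d-\|q-x\|\big]_+.\tag{6}$$

**Lemma 3.3** *Let $x\notin C$, and suppose that $\ell_q$ is a cut at $q$ whenever $q\in B(x,2d)\setminus C$. Then Procedure B is well-defined, every $h_n$ is admissible, $q_n\in B(x,2d)$, and any output is an $\eta$-projection of $x$.*

*Proof* Let $h$ be admissible with $h(x)>0$. Comparing $h(x)$ with $h(\bar z)$ and with $h(P_Cx)$ gives
$$X(h):=\frac{\kappa\|\nabla h\|}{M}\ge1,\qquad Y(h):=\frac{d\,\|\nabla h\|}{h(x)}\ge1.\tag{7}$$
By (6), $h_1(x)>0$. Suppose that $h_n$ is admissible and $h_n(x)>0$. Then $q_n$ is defined and
$$\|q_n-x\|=\frac{d}{(1-\eta)Y(h_n)}\le2d.\tag{8}$$
Hence all candidates in Step 3 are admissible. By (7), $\Phi(h)\to-\infty$ as $h(x)\downarrow0$, so the maximum is attained. This completes the induction.

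Finally, $h_n(y)$ is a positive multiple of $\langle x-q_n,y-q_n\rangle-\eta\|x-q_n\|^2$, and $h_n\le0$ on $C$. Thus (3) holds as soon as $q_n\in C$. □

The second procedure produces cuts from separation calls by probing towards a known interior point. Such radial searches are used in subgradient methods by Renegar (2016).

**Procedure C**

**Input:** $x$, $\eta$ and $\bar z\in\operatorname{int}C$. If $x\in C$, return $x$.

**Step 1.** By doubling and then bisecting the exponent, find the largest integer $j\ge0$ with $x+2^{-j}(\bar z-x)\in C$. Set $U=2^{-j}L$.

**Step 2.** Run Procedure B, obtaining $\ell_q$ for $q\notin C$ as follows.

(a) If $\|q-x\|\ge(1-\eta)U$, set $\ell_q(y)=\langle w,y-q\rangle$, where $w$ is the answer at $q$.

(b) Otherwise call the oracle at $q'=(1-\tau)q+\tau\bar z$, where $\tau=((1-\eta)U-\|q-x\|)/L$. If $q'\in C$, replace $U$ by $(1-\eta)U$ and go to (a). If the answer is a vector $w'$, set $\ell_q(y)=\langle w',y-q'\rangle$.

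We now turn to the MVIP.

**Assumption 3.4**

(a) The convex function $g$ has a Slater point.

(b) $F$ is locally bounded and continuous on $C$. Continuity means that the graph is closed and that, whenever $a_k\to a$ in $C$ and $u\in F(a)$, there are $u_k\in F(a_k)$ with $u_k\to u$.

(c) There is a Minty solution, that is, a point $\hat x\in C$ with $\langle u,y-\hat x\rangle\ge0$ for all $y\in C$ and $u\in F(y)$.

(d) $\theta_n\in[0,1)$, the sums $t_n=1+\sum_{l\ge n}\prod_{j=n}^l\theta_j$ are finite, and for some $\varepsilon\in(0,1)$ and all large $n$,
$$\theta_nt_{n+1}\big(1+\theta_n+[\theta_{n-1}-\theta_n]_+\big)\le(1-\varepsilon)(1-\theta_{n-1}).\tag{9}$$

Part (d) is the condition of Izuchukwu and Shehu (2021), which goes back to Attouch and Cabot (2020). It holds for every constant $\theta_n=\theta\in[0,1/3)$.

**Algorithm 3.5**

**Step 0.** Choose $x_0,x_1\in C$, $\gamma,\sigma\in(0,1)$, numbers $\rho_n$ in a compact subinterval of $(0,\infty)$, and $\eta_n\in(0,1/2]$ with $\eta_n\to0$. Set $n=1$.

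**Step 1.** Compute $v_n=R_{1/2}(x_n+\theta_n(x_n-x_{n-1}))$. Pick $u_n\in F(v_n)$ and compute $y_n=R_{\eta_n}(v_n-\rho_nu_n)$.

**Step 2.** If $\langle u_n,v_n-y_n\rangle\le0$, set $z_n=v_n$ and $w_n=u_n$. Otherwise take the largest $\alpha_n\in\{\gamma,\gamma^2,\dots\}$ for which $z_n=v_n+\alpha_n(y_n-v_n)$ admits $w_n\in F(z_n)$ with
$$\langle w_n,v_n-y_n\rangle\ge\sigma\langle u_n,v_n-y_n\rangle.\tag{10}$$

**Step 3.** Let $C_n^*=\{y:\langle w_i,y-z_i\rangle\le0,\ 1\le i\le n\}$. Compute $\bar x_{n+1}=P_{C_n^*}v_n$ and $x_{n+1}=R_{1/2}(\bar x_{n+1})$. Increase $n$ by one and go to Step 1.

*Remark 3.6* The mapping $F$ is evaluated only on $C$, and the only metric projection is onto the polyhedron $C_n^*$. This polyhedron contains $\hat x$, because every $z_i$ lies in $C$. The linesearch is finite, since by Assumption 3.4(b) values of $F$ at the trial points can be chosen to converge to $u_n$.

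## 4 Complexity Analysis for Procedures B and C

**Lemma 4.1** *Under the hypothesis of Lemma 3.3, Step 3 of Procedure B is executed at most $22\kappa^2/\eta$ times.*

*Proof* After translating, and dividing all affine functions by $M$, we may take $x=0$ and $M=1$. Put $X_n=X(h_n)$, $Y_n=Y(h_n)$ and
$$\Delta_n=(1-\eta)\log Y_n+\eta\log X_n=(1-\eta)\log d+\eta\log\kappa-\Phi(h_n).$$
By (7) and Step 3, $\{\Delta_n\}$ is nonnegative and nonincreasing. We will use
$$(1-\eta)\log(1-\eta)\ge-\eta.\tag{11}$$
We have $X_1\le\kappa$, and (6) gives $Y_1\le\kappa/(1-\eta)$. Hence $\Delta_n\le\log\kappa+\eta$, and therefore
$$\xi_n:=\kappa^{-1}\max\{\Delta_n-\eta,\eta\}\le1/2.$$

Suppose that $q=q_n\notin C$. Write $\ell=\ell_q$ and
$$\nu=\|\nabla h_n\|\le1,\qquad\beta=\frac{\ell(q)}{\|q\|}\ge0,\qquad c=-\frac{\langle\nabla\ell,q\rangle}{\|q\|}\in[-1,1].$$
From (6) and (8),
$$\kappa(\beta+\eta\nu)\ge[(1-\eta)^2Y_n-1]_++\eta X_n.$$
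The right side is at least $\eta$. Applying $t\ge1+\log t$ to $t=(1-\eta)Y_n$ and to $t=X_n$, and then (11), shows that it is also at least $\Delta_n-\eta$. Since $\xi_n\le1/2$, the number $\beta'=\min\{\beta,1/2\}$ satisfies
$$\beta'+\eta\nu\ge\xi_n.\tag{12}$$

Let $\lambda=\xi_n/3\le1/6$ and consider $h=(h_n+\lambda\nu\ell)/(1+\lambda\nu)$. We have
$$h_n(0)=(1-\eta)\nu\|q\|,\qquad\nabla h_n=-\nu q/\|q\|,\qquad\ell(0)=(\beta+c)\|q\|.$$
Thus $h(0)>0$, so $h$ is a candidate in Step 3, and
$$\Phi(h)-\Phi(h_n)\ge(1-\eta)\log\Big(1+\frac{\lambda(\beta'+c)}{1-\eta}\Big)+\eta\log(1+\lambda\nu)-\frac12\log(1+2\lambda c+\lambda^2).$$
For $t>-1/2$, the function $a\mapsto a\log(1+t/a)$ is nondecreasing on $[1/2,1]$. So we may replace $1-\eta$ by $1/2$ in the first term. Put $A=1+2\lambda c\in[2/3,4/3]$. Using $t/(1+t)\le\log(1+t)\le t$ and (12), we obtain
$$\begin{aligned}\Delta_n-\Delta_{n+1}&\ge\frac12\log\Big(1+\frac{2\lambda\beta'}A\Big)+\eta\log(1+\lambda\nu)-\frac12\log\Big(1+\frac{\lambda^2}A\Big)\\&\ge\frac23\lambda(\beta'+\eta\nu)-\frac34\lambda^2\ \ge\ \frac5{36}\,\xi_n^2.\end{aligned}$$

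The function $f(t)=\max\{t-\eta,\eta\}^{-2}$ is nonincreasing. Hence each execution of Step 3 gives
$$\int_{\Delta_{n+1}}^{\Delta_n}f(t)\,dt\ge\frac5{36\kappa^2}.$$
Since $\int_0^\infty f(t)\,dt=3/\eta$, there are at most $108\kappa^2/(5\eta)$ executions. □

**Theorem 4.2** *Under Assumption 3.1, Procedure B returns an $\eta$-projection of $x$ after at most $23\kappa^2/\eta$ first-order calls.*

*Proof* Let $x\notin C$. For $q\in B(x,2d)\setminus C$, the linearization $\ell_q\le g$ is admissible by Assumption 3.1, and it satisfies (6) by Lemma 2.2. So Lemmas 3.3 and 4.1 apply. There is one call for each execution of Step 3, one at $x$ and one at the output. Finally, $2\le\kappa^2/\eta$. □

**Theorem 4.3** *Let $C$ be closed and convex, let $x\notin C$, and suppose that $B(\bar z,L/\mu)\subset C$, where $L=\|x-\bar z\|$ and $\mu\ge1$. Procedure C, which does not use $\mu$, returns an $\eta$-projection of $x$ after at most*
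$$48\mu^2/\eta+2\log_2\log_2(2L/d)$$
*separation calls.*

*Proof* Take $x=0$. Initially $d\le U\le L$. These inequalities persist, because $\|q'\|\le(1-\eta)U$ in (b).

We show that $\ell_q$ is a cut at $q$ with $M=1$ and $\kappa=\mu$. It has a unit gradient and is nonpositive on $C\supset B(\bar z,L/\mu)$, so it is admissible. In case (a), both sides of (6) vanish. In case (b), we have $0<\tau<1$ and $0=(1-\tau)\ell_q(q)+\tau\ell_q(\bar z)$. Hence
$$\ell_q(q)\ge\tau L/\mu=\big((1-\eta)U-\|q\|\big)/\mu>0,$$
which gives (6). Thus Lemmas 3.3 and 4.1 apply.

It remains to count calls. Since $2^{-j}L\ge d$, Step 1 uses at most $2+2\log_2\log_2(2L/d)$ of them. If $\mu d/L\le t\le1$, then
$$t\bar z=(1-t)P_C0+t\Big(\bar z-\frac{1-t}tP_C0\Big)\in C.$$
The maximality of $j$ therefore gives $U<2\mu d$. So $U$ is reduced at most $\log(2\mu)/\eta\le\mu^2/\eta$ times, at one call each.

There are at most $22\mu^2/\eta+1$ cuts, each using at most two calls at infeasible points. One more call is made at the output. Adding these numbers and using $5\le3\mu^2/\eta$ gives the bound. □

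*Remark 4.4* Neither proof uses the dimension. Both theorems hold in a real Hilbert space, with $g$ continuous in Theorem 4.2.

## 5 The Optimal Number of Calls

Write $V=\kappa^2/\eta$. When $N$ is much smaller than $V$, fewer calls suffice if all linearizations are stored. We use the classical centre-of-gravity method (see Nemirovski and Yudin 1983) with a Gaussian weight, and claim no novelty for this device. For convex minimization, complexity across all dimensions is the subject of arXiv:2612.37288; we use no result from that paper.

**Lemma 5.1** *Let $\mathbb G$ be the normal law with mean $\bar p$ and covariance $\omega^2I$. Let $S_0=\mathbb R^N$ and $S_{k+1}=S_k\cap H_k$, where $H_k$ is a closed half-space whose boundary contains the $\mathbb G$-barycentre of $S_k$. If $T\ge2N$, $B(y,r)\subset S_T$ and $\|y-\bar p\|\le\omega\sqrt N$, then*
$$r\le2\omega\,e^{1/2-T/(3N)}.$$

*Proof* Take $\bar p=0$. The claimed bound is less than $2\omega$, so by shrinking the ball it suffices to treat $0<r\le2\omega$. Let $a_k$ be a unit normal of $H_k$ and put $Q=\{u:|\langle a_k,u\rangle|\le r,\ 0\le k<T\}$. Then $y+Q\subset S_T$.

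Since $Q=-Q$,
$$\mathbb G(y+Q)=e^{-\|y\|^2/(2\omega^2)}\int_Q\cosh\big(\langle y,u\rangle/\omega^2\big)\,d\mathbb G(u)\ge e^{-N/2}\,\mathbb G(Q).$$
The density of $\mathbb G$ is at least $(r/(2\omega))^N$ times that of the centred normal law with covariance $(r/2)^2I$. By Lemma 2.4, the latter law gives $Q$ mass at least $0.95^T$. Lemma 2.3 now yields
$$(1-1/e)^T\ge\mathbb G(S_T)\ge e^{-N/2}\big(r/(2\omega)\big)^N\,0.95^T.$$
The claim follows because $(1-1/e)/0.95<e^{-1/3}$. □

**Theorem 5.2** *Let $g$ be convex and $M$-Lipschitz on $\mathbb R^N$, let (5) hold, and let $N\le V$. Given $M$ and $\kappa$, but not $\bar z$, a deterministic method finds an $\eta$-projection of $x$ with at most $11N\log(8V/N)$ first-order calls.*

*Proof* Take $x=0$ and $M=1$, and put $W=V/N\ge1$. Let $G\le g$ be the maximum of the linearizations collected so far, initially $-\infty$. For $0\le s\le L/\kappa$, let $p(s)$ be the point of least norm in $\{G\le-s\}$, a set containing $\bar z$.

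Suppose that a call at $p=p(s)$ gives $g(p)>0$. By (4), the updated point $p'$ satisfies
$$\|p'\|^2\ge\|p\|^2+\|p'-p\|^2\ge\|p\|^2+(g(p)+s)^2.\tag{13}$$

*Phase 1.* Make $N$ successive calls at $p(0)$. If one of these points is feasible, it equals $P_C0$ and we stop. Otherwise let $l_n\le d$ be the norm of $p(0)$ after $n$ calls. By (13) and Lemma 2.2,
$$l_{n+1}^2\ge l_n^2+(d-l_n)^2/\kappa^2.$$
Let $\bar p$ be the final $p(0)$ and put $l=l_N$. Summation gives $l^2\ge N(d-l)^2/\kappa^2$. Also, $b_n=d^2-l_n^2$ satisfies $b_{n+1}\le b_n-b_n^2/(4\kappa^2d^2)$. So $1/b_n$ grows by at least $1/(4\kappa^2d^2)$ at each step, as long as $b_n$ stays positive. Therefore
$$d\le(1+\kappa/\sqrt N)\,l\le2\sqrt W\,l,\qquad d^2-l^2\le4\kappa^2d^2/N.\tag{14}$$

Set
$$s=\eta l/\kappa,\qquad\omega=6\sqrt W\kappa l/N,\qquad d_s=\operatorname{dist}(0,\{g\le-s\}).$$
Then $s\le L/(2\kappa)$, so $d_s\le L$. Moving from $P_C0$ a fraction $\eta l/L$ of the way to $\bar z$ shows that $d_s\le(1+\eta)d$. Since $\eta\le\kappa^2/N$, (14) gives
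$$d_s^2-l^2\le7\kappa^2d^2/N\le N\omega^2.\tag{15}$$

*Phase 2.* Make $T=\lceil9N\log(8W)\rceil$ calls at the barycentres $c$ of Lemma 5.1. If $g(c)>-s$, keep $\{y:\langle w,y-c\rangle\le0\}$, where $w$ is the returned subgradient. Otherwise keep $\{y:\langle c,y-c\rangle\le0\}$. Both normals are nonzero.

With $G$ as at the end of this phase, all these half-spaces contain
$$S=\{y:G(y)\le-s,\ \|y\|\le d_s\}.$$
By (4) and (15), $S\subset B(\bar p,\omega\sqrt N)$.

Let $p=p(s)$, $\delta=d_s-\|p\|\ge0$ and $y=p+\frac\delta{2L}(\bar z-p)$. Then $\|y\|\le d_s-\delta/2$ and $G(y)\le-s-\delta/(4\kappa)$. Since $G$ is $1$-Lipschitz, $B(y,\delta/(4\kappa))\subset S$. Lemma 5.1 gives $\delta/(4\kappa)\le\omega/(150W^3)$. Hence, by (14),
$$d_s^2-\|p\|^2\le3d\delta\le\frac{\kappa^2l^2}{NW^2}=Ns^2.$$

*Phase 3.* Call the oracle at $p(s)$ until this point is feasible. By (13), each failure raises $\|p(s)\|^2$ by at least $s^2$, while $\|p(s)\|\le d_s$ throughout. So this takes at most $N+1$ calls. The total is at most $2N+2+9N\log(8W)\le11N\log(8W)$.

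It remains to verify (3) for the final point $p\in C$. The optimality conditions for projection onto a polyhedron give $-p=\sum_i\lambda_i\nabla\ell_i$, where $\lambda_i\ge0$ and the $\ell_i$ are stored linearizations with $\ell_i(p)=-s$. With $\Lambda=\sum_i\lambda_i$, it follows that
$$\langle-p,y-p\rangle\le\Lambda(g(y)+s)\quad\forall y\in\mathbb R^N.$$
Taking $y=\bar z$ gives $\Lambda(L-\eta l)/\kappa\le\|p\|(L-\|p\|)$. Since $\|p\|\ge l$, we get $\Lambda\le\kappa\|p\|$. Hence $\langle-p,y-p\rangle\le\Lambda s\le\eta\|p\|^2$ for all $y\in C$. □

For the lower bounds, a method *solves* a class of instances with $T$ calls if, on each instance, it makes at most $T$ calls and returns an $\eta$-projection with probability at least $3/4$. The construction adapts the nested hard functions of Nemirovski and Yudin (1983) and the sign-guessing analysis of Braun et al. (2017).

**Theorem 5.3** *There is an absolute constant $c_0>0$ such that the following hold, even if $\bar z$ and all the constants are given to the method.*

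(a) *Let $N\ge2$ and $\kappa\ge3$. Solving all convex $M$-Lipschitz instances that satisfy (5) requires at least $c_0N\log(1+V/N)$ first-order calls.*

(b) *Let $\mu\ge3$, $D\ge3\mu$ and $N\ge\mu^2/\eta$. Solving all instances of Theorem 4.3 with $L/d\le D$ requires at least $c_0(\mu^2/\eta+\log\log D)$ separation calls.*

*Proof* Take $x=0$, write $y=(y_0,\dots,y_{N-1})$, and let $e_0$ be the first coordinate vector. By rescaling $g$, we may choose $M$ freely.

Consider first the functions
$$g_j(y)=3^{-j}-y_0,\qquad j\ge1,\tag{16}$$
with $\bar z=e_0$. They have condition number at most $3/2$, and $L/d=3^j$. By Lemma 2.1, their $\eta$-projections have norms in the disjoint intervals $[3^{-j},2\cdot3^{-j}]$. The cases $j=1,2$ show that at least one call is needed. Since $N\log(1+V/N)\le V$, this proves (a) when $V<730$.

Now let $m,k\ge1$ be integers with
$$m\le N-1,\qquad9\cdot81^km<V.\tag{17}$$
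We show that at least $mk/4$ calls are needed.

*The instances.* Put $a=3/\kappa$, $b=2\sqrt{\eta/m}$ and $A_j=\frac32b\,9^{-j}$. For independent uniform signs $s_{ij}$, with $1\le i\le m$ and $1\le j\le k$, define
$$c_{ij}=b\sum_{1\le l<j}3^{-l}s_{il},\qquad\psi_{ij}(y)=A_j-3^{1-j}s_{ij}(y_i-c_{ij}),$$
$$g(y)=a(1-y_0)+\max_{i,j}\psi_{ij}(y).$$
The function $B_{ij}(y)=A_j+3^{1-j}|y_i-c_{ij}|$ depends only on the signs before position $j$ in row $i$. Since $A_{j+1}+b\,9^{-j}\le A_j$,
$$\psi_{ij}\le B_{ij},\qquad B_{i,j+1}\le B_{ij}.\tag{18}$$
In particular, $g(0)=a+A_1$.

The function $g$ is $\sqrt2$-Lipschitz. For $L=2(a+A_1)/a$ and $\bar z=Le_0$, we have $g(0)=-g(\bar z)=aL/2$. Hence (5) holds with $M=\sqrt2$, and
$$B(\bar z,L/\kappa)\subset C,\qquad L/d\le\kappa.\tag{19}$$

*A correct output determines all the signs.* Consider the point with $y_0=1$, $y_i=c_{i,k+1}$ for $1\le i\le m$, and all other coordinates zero. It is feasible, because $s_{ij}(c_{i,k+1}-c_{ij})\ge b\,3^{-j}/2$. Thus $d^2\le1+mb^2/4=1+\eta$.

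By Lemma 2.1, an $\eta$-projection $p$ has $p_0\le(1+\eta/2)/(1-\eta)\le1+3\eta$. Feasibility and (17) give $\psi_{ij}(p)\le3a\eta<A_k\le A_j$. Therefore $s_{ij}=\operatorname{sign}(p_i-c_{ij})$, which recovers each row from left to right.

*A call reveals few signs.* Let the oracle answer a query $y$ by the following scan, restarted at each call and with ties broken by index. Signs in each row are read from left to right. The bound of an unfinished row $i$ is $B_{ij}(y)$, where $j$ is its first unread position.

If some piece $\psi_{ij}(y)$ already read is at least as large as every such bound, the scan stops and uses the largest piece read. By (18), this gives the value of $g$ and a subgradient. Otherwise the scan reads the next sign in a row with the largest bound.

One of the two values of that sign makes the new piece equal to its bound, and this ends the scan. So each sign read for the first time ends the call with conditional probability at least $1/2$. The expected number of distinct signs read in $T$ calls is therefore at most $2T$. By Markov's inequality, all signs are read with probability at most $2T/(mk)$.

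The answers depend only on the signs read, and the other signs remain uniform. If one is unread, the output is correct with conditional probability at most $1/2$. Hence $3/4\le1/2+T/(mk)$, that is, $T\ge mk/4$.

*Proof of (a).* For $V\ge730$, take $m=\min\{N-1,\lfloor V/730\rfloor\}$ and the largest $k$ allowed by (17). Then $k\ge1$ and $1+V/m\le81^{3k}$. So $mk$ is at least a constant multiple of $m\log(1+V/m)$. Either $N/2\le m\le N$, or $V/1460\le m\le V/730$. In both cases this is at least a constant multiple of $N\log(1+V/N)$.

*Proof of (b).* At an infeasible point, a normalized subgradient is a valid separation answer. By (19), the preceding argument with $\kappa=\mu$ gives a lower bound of order $\mu^2/\eta$.

Next use (16) with $1\le j\le J=\lfloor\log_3D\rfloor$ and an oracle that always separates with $-e_0$. Each call has two possible answers. For each value of its random seed, the method therefore has at most $2^T$ outputs. Averaging over $j$ gives $2^T\ge3J/4$. Combining the two bounds proves (b). □

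**Corollary 5.4** *Let $N\ge2$, $\kappa\ge3$ and $0<\eta\le1/2$. For convex $M$-Lipschitz functions satisfying (5), with $M$ and $\kappa$ known, the optimal number of first-order calls for an $\eta$-projection is*
$$\Theta\Big(N\log\Big(1+\frac{\kappa^2}{\eta N}\Big)\Big),$$
*with absolute constants, for both deterministic and randomized methods. Procedure B attains this order when $N\ge\kappa^2/\eta$.*

*Proof* Combine Theorem 5.3(a) with Theorem 5.2 when $N\le V$, and with Theorem 4.2 when $N\ge V$. □

## 6 Convergence Analysis for Algorithm 3.5

Put $K=C\cap\bigcap_nC_n^*$. By Remark 3.6, $\hat x\in K$.

The energy estimate below follows Attouch and Cabot (2020) and Izuchukwu and Shehu (2021), and the use of $K$ follows Ye and He (2015). The additional observation is (21), which shows that property (2) is enough to keep the full range (9) of inertial factors.

**Lemma 6.1** *Under Assumption 3.4, $\lim_n\|x_n-y\|$ exists for every $y\in K$. Moreover, $v_n-x_n\to0$ and $\bar x_{n+1}-v_n\to0$.*

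*Proof* Write $\phi_n=\|x_n-y\|^2$, $D_n=\|x_n-x_{n-1}\|^2$ and $E_n=\|\bar x_{n+1}-v_n\|^2$. Using (2), then (4), then (2) again, we obtain
$$\phi_{n+1}-\phi_n\le\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)D_n-E_n.\tag{20}$$
Since $x_n\in C$, we may also use $x_n$ as the comparison point in (2). This gives
$$\|v_n-x_n\|\le\theta_n\sqrt{D_n},\qquad\sqrt{D_{n+1}}\le\|\bar x_{n+1}-x_n\|\le\sqrt{E_n}+\theta_n\sqrt{D_n}.\tag{21}$$
By convexity of the square, $E_n\ge(1-\theta_n)(D_{n+1}-\theta_nD_n)$.

Define
$$\mathcal E_n=\phi_{n-1}+t_n(\phi_n-\phi_{n-1})+t_n(1-\theta_{n-1})D_n.$$
We have $t_n=1+\theta_nt_{n+1}$. For large $n$, (9) gives $\theta_n\le\theta_nt_{n+1}\le1-\varepsilon$, so $1\le t_n\le2$. Multiplying (20) by $t_{n+1}$, and using the lower bound on $E_n$ and (9), we get for large $n$
$$\mathcal E_{n+1}-\mathcal E_n\le\big[\theta_nt_{n+1}(1+\theta_{n-1})-(1-\theta_{n-1})\big]D_n\le-\varepsilon^2D_n.$$

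Thus $\mathcal E_n$ is bounded above. Since $\phi_n\le(1-1/t_n)\phi_{n-1}+\mathcal E_n/t_n$, the sequence $\{\phi_n\}$ is bounded. So $\mathcal E_n$ is bounded below and converges, and $D_n\to0$. It follows that $\phi_n-\phi_{n-1}\to0$ and $\phi_n-\mathcal E_n\to0$, so $\phi_n$ converges. The remaining claims follow from (20) and (21). □

**Theorem 6.2** *Under Assumption 3.4, the sequence $\{x_n\}$ generated by Algorithm 3.5 converges to a solution of (1). For a constant $\kappa$ depending on the run but not on $n$, iteration $n$ uses at most $23\kappa^2(4+1/\eta_n)$ first-order calls for $g$.*

*Proof* By Lemma 6.1, $\{x_n\}$ has a cluster point $x^*\in C$. Since $\bar x_{n+1}-x_n\to0$ and the closed sets $C_n^*$ decrease, $x^*\in K$. Lemma 6.1 with $y=x^*$ then gives $x_n\to x^*$ and $v_n\to x^*$.

The sequences $\{u_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded, by local boundedness of $F$ and (2). Pass to a subsequence along which $u_n\to u\in F(x^*)$ and $\rho_n\to\rho>0$. Since $\eta_n\to0$, Lemma 2.1 gives $y_n\to y^*:=P_C(x^*-\rho u)$.

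Suppose that $y^*\ne x^*$. By (4),
$$\zeta:=\langle u,x^*-y^*\rangle\ge\|x^*-y^*\|^2/\rho>0.$$
So the linesearch is performed for all large $n$ in the subsequence. From (10) and $\bar x_{n+1}\in C_n^*$,
$$\sigma\alpha_n\langle u_n,v_n-y_n\rangle\le\langle w_n,v_n-z_n\rangle\le\|w_n\|\,\|v_n-\bar x_{n+1}\|\to0.$$
Hence $\alpha_n\to0$.

For large $n$, the points $z_n'=v_n+(\alpha_n/\gamma)(y_n-v_n)\in C$ were therefore rejected, and they converge to $x^*$. Choose $w_n'\in F(z_n')$ with $w_n'\to u$. Since $w_n'$ violates (10), passing to the limit gives $\zeta\le\sigma\zeta$, a contradiction. Thus $x^*=P_C(x^*-\rho u)$, which implies (1).

Finally, all inputs to Procedure B lie in a bounded set. Assumption 3.1 therefore holds for all of them with one $\kappa$, and Theorem 4.2 gives the count. □

The tolerances $\eta_n$ may tend to zero arbitrarily slowly, but they cannot in general be held fixed.

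*Example 6.3* On $\mathbb R^2$, let $g(y)=-y_2$ and $F(y)=\{(y_1,1)\}$. This mapping is monotone, and $0$ is the only solution. Run Algorithm 3.5 with $\eta_n\equiv\eta$ from $x_0=x_1=(t,0)$, where $0<t^2\le\eta/(1-\eta)$. At $v_n=(t,0)$, Procedure B returns
$$y_n=\Big((1-\rho_n)t,\ \frac{\rho_n\eta}{1-\eta}\Big),\qquad\text{so}\qquad\langle u_n,v_n-y_n\rangle=\rho_n\Big(t^2-\frac\eta{1-\eta}\Big)\le0.$$
Hence $x_n=(t,0)$ for all $n$. For $\eta=1/2$, this $y_n$ is exactly the output of Procedure A.

## 7 Conclusion

Under Slater's condition, the inequality that characterizes $P_C$ can be enforced with relative error $\eta$, at an exactly feasible point, by at most $23\kappa^2/\eta$ first-order calls. For Lipschitz constraints with known constants, $N\ge2$ and $\kappa\ge3$, the optimal order is $N\log(1+\kappa^2/(\eta N))$. Procedure B removes all projections onto $C$ from an inertial method for the MVIP without narrowing its range of inertial factors.

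Our bounds count oracle calls in exact arithmetic, and we report no numerical experiments. The method of Theorem 5.2 uses exact Gaussian barycentres and is not intended for computation. We have not determined the best constants, the optimal cost with a separation oracle in low dimension, or the total cost of solving (1) to a given accuracy.

## References

Aguiar AA, Ferreira OP, Prudente LF (2022) Subgradient method with feasible inexact projections for constrained convex optimization problems. Optimization 71:3515–3537

Attouch H, Cabot A (2020) Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math Program 184:243–287

Bauschke HH, Tung TT (2026) Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265

Bauschke HH, Wang C, Wang X, Xu J (2015) On the finite convergence of a projected cutter method. J Optim Theory Appl 165:901–916

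Braun G, Guzmán C, Pokutta S (2017) Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans Inf Theory 63:4709–4724

Díaz Millán R, Ferreira OP, Ugon J (2024) Extragradient method with feasible inexact projection to variational inequality problem. Comput Optim Appl 89:459–484

Garber D, Kretzu B (2022) New projection-free algorithms for online convex optimization with adaptive regret guarantees. In: Proceedings of the 35th Conference on Learning Theory

Gilbert EG (1966) An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J Control 4:61–80

Haugazeau Y (1968) Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris

He X, Huang N, Li X (2019) Modified projection methods for solving multi-valued variational inequality without monotonicity. Netw Spat Econ. https://doi.org/10.1007/s11067-019-09485-2

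Izuchukwu C, Shehu Y (2021) New inertial projection methods for solving multivalued variational inequality problems beyond monotonicity. Netw Spat Econ 21:291–323

Kolobov VI, Reich S, Zalas R (2022) Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. Math Program 194:1163–1183

Konnov IV (1998) A combined relaxation method for variational inequalities with nonlinear constraints. Math Program 80:239–252

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms 30:307–358

Motzkin TS, Schoenberg IJ (1954) The relaxation method for linear inequalities. Canad J Math 6:393–404

Nemirovski AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Optimal oracle complexity across all dimensions with quadratic work per iteration (2026) Preprint, arXiv:2612.37288

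Polyak BT (2001) Random algorithms for solving convex inequalities. In: Inherently parallel algorithms in feasibility and optimization and their applications. Elsevier, Amsterdam, pp 409–422

Renegar J (2016) "Efficient" subgradient methods for general convex optimization. SIAM J Optim 26:2649–2676

Robinson SM (1975) An application of error bounds for convex programming in a linear space. SIAM J Control 13:271–273

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. J Am Stat Assoc 62:626–633

Ye ML, He YR (2015) A double projection method for solving variational inequalities without monotonicity. Comput Optim Appl 60:141–150
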